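# Limits of greedy and surrogate minimization of the Poincaré loss in polynomial feature spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear features of a function of $d$ variables can be learnt by minimizing a loss $\mathcal J$ that comes from Poincaré inequalities. Nouy and Pasco replace $\mathcal J$ by quadratic surrogates and select one feature at a time. For polynomials of degree at most $\ell+1\ge2$, they bound the suboptimality of the $m$-th step with exponent $1/(1+2\ell m)$. We prove that this exponent is optimal for all $\ell$ and $m$, already for uniform inputs on a cube of dimension $m+1$.

We also show that no such bound holds for the whole algorithm. For $d\ge3$ and any positive continuous density on a bounded open set, we construct sequences of functions, with uniformly bounded gradients and non-vanishing gradient energy, along which the loss of two fixed features tends to zero. Yet $d-1$ features selected by the algorithm capture an arbitrarily small fraction of the energy. Along other such sequences, minimizing $\mathcal J$ exactly at each step is essentially no better than drawing linear features at random.

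Finally, for the same densities, we determine how the optimal loss can depend on the number $n$ of features. Up to closure, the only constraint is that its ratio to $d-n$ be nonincreasing.

## 1 Introduction

Let $\mathbf X$ be a random vector in $\mathbb R^d$ with law $\mu$, and let $u$ be a continuously differentiable function. Dimension reduction looks for a few features $h=(h_1,\dots,h_n)$ such that $u$ is close to a function of $h$. Bigoni, Marzouk, Prieur and Zahm [1] choose them by minimizing
$$
\mathcal J_u(h)=\mathbb E\|P_h(\mathbf X)\nabla u(\mathbf X)\|^2 ,
$$
where $P_h(x)$ is the orthogonal projector onto $\operatorname{span}\{\nabla h_1(x),\dots,\nabla h_n(x)\}^\perp$. This loss controls the approximation error when the level sets of $h$ satisfy uniform Poincaré inequalities. With no features it equals the *energy* $\mathcal D(u)=\mathbb E\|\nabla u(\mathbf X)\|^2$. We work in the following setting throughout.

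**Assumption 1.1.** The law $\mu$ is carried by a bounded open set $\mathcal X$, on which it has a positive continuous density. Features belong to the space $V$ of polynomials of total degree at most $\ell+1$ modulo constants, with $\ell\ge1$. The space $V$ carries an arbitrary inner product $R$.

For linear features, minimizing $\mathcal J_u$ is the active subspace method [2]. An optimal map consists of leading eigenvectors of $\mathbb E[\nabla u\nabla u^T]$, so it can be built one feature at a time. For nonlinear features this spectral structure is lost. To recover it, Nouy and Pasco [8] attach to given features $h$ and a candidate $k\in V$ the surrogate
$$
\mathcal L_u(k\,|\,h)=\mathbb E\big[\|P_h\nabla u\|^2\|P_h\nabla k\|^2-\langle P_h\nabla u,P_h\nabla k\rangle^2\big],
$$
which is quadratic in $k$. We call *surrogate step from $h$* any minimizer of $\mathcal L_u(\cdot\,|\,h)$ on
$$
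\Sigma(h)=\{k\in V:\ R(k,k)=1,\ R(k,h_i)=0\text{ for all }i\}.
$$
The *surrogate greedy algorithm* [8, Algorithm 1] starts with no features and appends one surrogate step at a time.

Suppose that $\mu$ is $s$-concave with $s>0$, for instance uniform on a convex body, and that $\|\nabla u\|\le1$. By [8, Sections 4.1 and 5.1], a surrogate step $k^*$ from $m-1$ features satisfies
$$
\mathcal J_u(h,k^*)\le C\inf_{k\in\Sigma(h)}\mathcal J_u(h,k)^{\frac1{1+2\ell m}},\tag{1.1}
$$
provided that the expected Gram determinant of $\nabla(h,k)$ is bounded below on $\Sigma(h)$. The same exponent reappears in the later work [9] on parametrized families of functions.

Two questions remain. The first is whether the exponent is optimal. The example in [8, Section 4.1] has $m=1$, gives $1/(2\ell)$, and compares the two losses at features that do not minimize the surrogate. The second is whether the final output of the algorithm can be compared with the best feature map, since (1.1) treats the previous features as given.

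**Contributions.** Write $\mathcal J_n^*(u)=\inf_{h\in V^n}\mathcal J_u(h)$.

1. We characterize the sequences $(\mathcal J_n^*(u))_n$ up to closure (Theorem 3.2). In particular, $u$ can be exactly a function of $m$ features while no $n<m$ features capture more than a fraction $n/d+\varepsilon$ of its energy.

2. For $d\ge3$, we answer the second question negatively. There are functions with $\|\nabla u_N\|\le1$, energy bounded below and $\mathcal J_2^*(u_N)\to0$, on which $d-1$ steps of the surrogate greedy algorithm capture a fraction at most $\varepsilon$ of the energy (Theorem 4.2).

3. More accurate steps do not restore a global bound. On another such sequence, $n$ exact greedy steps capture a fraction at most $n/d+\varepsilon$, even when interleaved with coordinate descent and continuous descent (Theorem 4.3). The value $n/d$ is optimal.

4. The exponent in (1.1) is optimal for every $\ell$ and $m$, for the uniform law on $(0,1)^{m+1}$. No other squared seminorm compares with $\mathcal J_u$ with a better exponent there (Theorem 5.1).

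The first three results use a cancellation between nearly dependent gradients. It resembles the border rank phenomenon for tensors [3], where deflation is also known to fail [10]. The form of Theorem 3.2 is inspired by the description of GMRES convergence curves in [5].

Section 2 collects three tools. Section 3 studies the optimal loss, Section 4 the greedy algorithms, and Section 5 a single surrogate step. The longer proofs are in the appendices.

## 2 Losses associated with matrix measures

A *matrix measure* is a finite Borel measure $\mathsf M$ on $\overline{\mathcal X}$ with values in the positive semidefinite $d\times d$ matrices. Its mass is $|\mathsf M|=\operatorname{tr}\mathsf M(\overline{\mathcal X})$. We use weak convergence, which is metrizable on these measures. Set
$$
\mathcal J_{\mathsf M}(h)=\int\operatorname{tr}(P_h\,d\mathsf M),\qquad
\mathcal L_{\mathsf M}(k\,|\,h)=\int\operatorname{tr}\big((\|w\|^2P_h-ww^T)\,d\mathsf M\big),\quad w=P_h\nabla k .
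$$
For $\mathsf M_u=\nabla u\nabla u^T\mu$ we recover $\mathcal J_u$, $\mathcal L_u$ and $|\mathsf M_u|=\mathcal D(u)$. Both losses depend on $h$ only through its span in $V$.

Let $\omega_h=\nabla h_1\wedge\dots\wedge\nabla h_n$. Its coordinates are the maximal minors of $\nabla h$, which have degree at most $\ell n$. We say that $h$ has *full rank* if $\omega_h\not\equiv0$. For a nonzero $n$-vector $\omega$, define a symmetric matrix $P_\omega$ by
$$
v^TP_\omega v=\|v\wedge\omega\|^2/\|\omega\|^2 .
$$
Then $0\preceq P_\omega\preceq I$ and $\operatorname{tr}P_\omega=d-n$. Moreover $P_{\omega_h}=P_h$ wherever $\omega_h\neq0$.

**Lemma 2.1.** Let $\mathsf M_N\to\mathsf M\neq0$ and $h^N\in V^n$.

(a) Suppose that scalar multiples of $\omega_{h^N}$ converge to a polynomial field $\omega$ that is nonzero $\operatorname{tr}\mathsf M$-almost everywhere. Then $\mathcal J_{\mathsf M_N}(h^N)\to\int\operatorname{tr}(P_\omega\,d\mathsf M)$.

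(b) Suppose that $h^N\to h$, that $\omega_h$ is nonzero $\operatorname{tr}\mathsf M$-almost everywhere, and that the surrogate step from $h$ for $\mathsf M$ is unique up to sign. Then the surrogate steps from $h^N$ for $\mathsf M_N$ converge to it, up to sign.

*Proof.* Given $\delta>0$, take a continuous $\chi$ with values in $[0,1]$ that vanishes near $\{\omega=0\}$ and satisfies $\int(1-\chi)\,d\operatorname{tr}\mathsf M<\delta$. The same inequality holds for $\mathsf M_N$ when $N$ is large. On the support of $\chi$, $P_{h^N}$ converges uniformly to the continuous field $P_\omega$. All integrands are uniformly bounded, so (a) follows.

In (b), the same argument shows that the quadratic forms $\mathcal L_{\mathsf M_N}(\cdot\,|\,h^N)$ converge to $\mathcal L_{\mathsf M}(\cdot\,|\,h)$. The spheres $\Sigma(h^N)$ converge to $\Sigma(h)$. Hence every limit point of minimizers is a minimizer. ∎

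To return from measures to functions we use fast oscillations, a device familiar from Nash [7].

**Lemma 2.2.** Let $p_1,\dots,p_r$ be polynomials. Let $\psi_1,\dots,\psi_r$ be smooth on $\mathbb R^d$, with $\psi_i\psi_j=0$ on $\mathcal X$ for $i\ne j$. Then $u_N=\sqrt2N^{-1}\sum_i\psi_i\sin(Np_i)$ satisfies
$$
\nabla u_N=\sqrt2\sum_i\psi_i\cos(Np_i)\nabla p_i+O(1/N)\ \text{ uniformly on }\mathcal X,
\qquad
\mathsf M_{u_N}\to\sum_i\psi_i^2\,\nabla p_i\nabla p_i^T\mu .
$$

*Proof.* Differentiate and write $2\cos^2(Np_i)=1+\cos(2Np_i)$. A nonconstant polynomial maps absolutely continuous measures to absolutely continuous measures. The Riemann–Lebesgue lemma therefore removes the oscillating term. ∎

The last tool makes a prescribed vector the exact minimizer of a Rayleigh quotient, with uniform bounds.

**Lemma 2.3.** Let $E$ be a Euclidean space, $z\in E$ a unit vector, and $\nu$ a probability measure on a compact set $\Omega$. Let $A:E\to C(\Omega)$ and $B:E\to C(\Omega,\mathbb R^r)$ be linear, with $Bz=0$. Let $Q\succeq0$ and $R\succ0$ be symmetric bilinear forms on $E$. Assume that, for some $K\ge1$:

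- $\|Ak\|_\infty$, $\|Bk\|_\infty$ and $|Q(z,k)|$ are at most $K\|k\|$, and $R(k,k)\le K\|k\|^2$, for all $k\in E$;
- $Az\ge1/K$ on $\Omega$, and $R(z,z)\ge1/K$;
- $\|Bk\|_{L^2(\nu)}\ge\|k\|/K$ for all $k\perp z$.

Then there are $K'$, depending only on $K$, and $\zeta\in C(\Omega,\mathbb R^r)$ with $\|\zeta\|_\infty\le K'$, with the following property. For every $\alpha\ge K'$, the form
$$
F(k)=Q(k,k)+\int\big(\alpha\|Bk\|^2-2\,Ak\,\langle\zeta,Bk\rangle\big)\,d\nu\tag{2.1}
$$
is such that $F(k)/R(k,k)$ is minimal exactly at the nonzero multiples of $z$.

*Proof.* See Appendix A. ∎

## 3 The optimal loss as a function of the number of features

### 3.1 Choice of the features

Translations and dilations preserve $V$. They multiply $\mathcal J$ and $\mathcal D$ by a common constant, and $\mathcal L$ by another constant. In Sections 3 and 4 we may therefore assume that
$$
(1,\dots,1)\in\mathcal X\subset(1/2,3/2)^d .
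$$
Define
$$
g_1(x)=\sum_{i=1}^d\Big(\frac{x_i^{\ell+1}}{\ell+1}-x_i\Big),\qquad
g_j(x)=\sum_{i=1}^d i^{\,j-1}\frac{x_i^{\ell+1}}{\ell+1}\quad(2\le j\le d).
$$
This tuple has full rank, because the leading term of its Jacobian determinant is a Vandermonde determinant times $\prod_ix_i^\ell$.

For $t\in\mathbb R^{d-1}$ near $0$, let
$$
q_t=g_1+\sum_{j=1}^{d-1}t_jg_{j+1},\qquad
a_i(t)=1+\sum_{j=1}^{d-1}i^{\,j}t_j,\qquad
\xi(t)=\big(a_i(t)^{-1/\ell}\big)_{1\le i\le d}.
$$
We have $\partial_iq_t=a_i(t)x_i^\ell-1$. Thus $q_t$ is strongly convex on $(1/2,3/2)^d$, with minimizer $\xi(t)$. Its Hessian at $\xi(t)$ is $H_t=\ell\operatorname{diag}(a_i(t)^{1/\ell})$, so $H_0=\ell I$. The map $\xi$ is injective.

We embed $\mathbb R^{m-1}$ in $\mathbb R^{d-1}$ by padding with zeros. On $\xi(\mathbb R^{m-1})$ the gradients of $g_1,\dots,g_m$ are dependent, so their maximal minors, of degree $\ell m$, vanish. No equation of lower degree holds there.

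**Lemma 3.1.** Let $2\le m\le d$, and let $p$ be a nonzero polynomial of degree less than $\ell m$. Then $p(\xi(t))\ne0$ for almost every $t\in\mathbb R^{m-1}$ near $0$.

*Proof.* See Appendix B. ∎

### 3.2 Attainable loss curves

**Theorem 3.2.**

(a) For every $u$ of finite energy, $\mathcal J_d^*(u)=0$, and $\mathcal J_n^*(u)/(d-n)$ is nonincreasing for $0\le n<d$.

(b) Conversely, let $1=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_d=0$, let $m$ be the first index with $\kappa_m=0$, and let $\varepsilon>0$. There is $f\in C^\infty(\mathbb R^m)$ such that $u=f(g_1,\dots,g_m)$ has unit energy and
$$
\big|\mathcal J_n^*(u)-(1-n/d)\,\kappa_n\big|\le\varepsilon\qquad(0\le n\le d).
$$

*Proof.* Redundant components of $h$ can be replaced by suitable coordinate functions without increasing the loss. So it suffices to consider tuples of full rank.

(a) Let $h\in V^n$ have full rank, and let $G$ be a standard Gaussian vector. For almost every $x$, the vector $P_h(x)G$ is isotropic in a space of dimension $d-n$. Hence
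$$
\mathbb E_G\,\mathcal J_u\big(h,\langle G,\cdot\rangle\big)=\frac{d-n-1}{d-n}\,\mathcal J_u(h),\tag{3.1}
$$
which proves (a).

(b) Fix a nonzero $\phi\in C_c^\infty((0,1))$. Consider the peak
$$
x\mapsto\phi\big(\rho^{-2}(q_t(x)-q_t(\xi(t)))\big),
$$
rescaled to unit energy. By strong convexity, its support in $\mathcal X$ lies within $O(\rho)$ of $\xi(t)$. Under the substitution $x=\xi(t)+\rho H_t^{-1/2}y$, its gradient is asymptotically proportional to $\phi'(\|y\|^2/2)H_t^{1/2}y$. By rotation invariance in $y$, its matrix measure tends to $(H_t/\operatorname{tr}H_t)\,\delta_{\xi(t)}$ as $\rho\to0$.

Let $T_1=\{0\}$. For $j\ge2$, choose closed balls $T_j\subset\mathbb R^{j-1}$ so that all the $T_j$ are disjoint and $\|H_t/\operatorname{tr}H_t-I/d\|\le\varepsilon/(2d)$ on each of them. Fix $j\ge2$. Riemann sums of peaks with disjoint supports give smooth functions $u_j^N$ of $(g_1,\dots,g_j)$, of unit energy, with
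$$
\mathsf M_{u_j^N}\to\frac1{|T_j|}\int_{T_j}\frac{H_t}{\operatorname{tr}H_t}\,\delta_{\xi(t)}\,dt .
$$
Their supports lie in shrinking neighbourhoods of $\xi(T_j)$. We claim that, for large $N$,
$$
|\mathcal J_{u_j^N}(h)-(1-n/d)|\le\varepsilon\quad\text{for all }n<j\text{ and all }h\in V^n\text{ of full rank}.\tag{3.2}
$$

Otherwise, take violating tuples $h^N$ with a fixed $n<j$, and normalize the coefficient vector of $\omega_{h^N}$. A subsequence converges to a nonzero field $\omega$ of degree at most $\ell n<\ell j$. By Lemma 3.1, $\omega(\xi(t))\neq0$ almost everywhere on $T_j$. By Lemma 2.1(a), the losses converge to the average of $\operatorname{tr}(P_\omega H_t)/\operatorname{tr}H_t$. This average is within $\varepsilon/2$ of $1-n/d$, a contradiction.

Take $u_j=u_j^N$ with $N$ large, and let $u_1$ be one narrow peak at $t=0$, so that all supports are disjoint. For $u=\sum_{j\le m}\sqrt{\kappa_{j-1}-\kappa_j}\,u_j$ we get
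$$
\mathcal J_u=\sum_{j\le m}(\kappa_{j-1}-\kappa_j)\mathcal J_{u_j}.
$$
By (3.2), for every $h\in V^n$ of full rank the terms with $j>n$ sum to $(1-n/d)\kappa_n$, up to $\varepsilon$. The other terms are nonnegative and vanish at $h=(g_1,\dots,g_n)$. ∎

For linear features, the optimal losses are tail sums of ordered eigenvalues. So if $m$ linear features suffice, the best single one captures at least a fraction $1/m$ of the energy. Taking $\kappa_0=\dots=\kappa_{m-1}=1$ shows that this fails as soon as quadratic features are allowed and $1<m<d$.

## 4 The case of greedy algorithms

### 4.1 Absence of a global suboptimality bound

Theorem 3.2 leaves open whether a greedy method could succeed with a few extra features. We now exclude this. Throughout the section, $d\ge3$.

**Definition 4.1.** A sequence of smooth functions $(u_N)$ is a *two-feature sequence* if $\|\nabla u_N\|\le1$ on $\mathcal X$, $\mathcal D(u_N)$ has a positive limit, and $\mathcal J_{u_N}(g_1,g_2)\to0$.

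**Theorem 4.2.** For every $\varepsilon>0$ there is a two-feature sequence such that, for all $N$, every output $h=(h_1,\dots,h_{d-1})$ of the surrogate greedy algorithm has full rank and satisfies
$$
\mathcal J_{u_N}(h)\ge(1-\varepsilon)\,\mathcal D(u_N).
$$

Next we allow the algorithm to minimize the true loss. A *$\theta$-greedy run* builds subspaces $W_n\subset V$ of dimension $n$, starting from $W_0=\{0\}$. Stage $n$ begins by choosing an $n$-dimensional space containing $W_{n-1}$ whose loss is within $\theta\mathcal D(u)$ of the infimum over such spaces. It then makes finitely many moves of the following kinds, possibly none, and ends at $W_n$.

- *Exchange.* Replace the current space $W$ by an $n$-dimensional space $W'$ with $\dim(W\cap W')\ge n-1$ and no larger loss.
- *Descent.* Follow a continuous path in the Grassmann manifold along which the loss is nonincreasing.

Exchanges include any number of passes of exact coordinate descent.

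**Theorem 4.3.** For every $\varepsilon>0$ there are $\theta>0$ and a two-feature sequence such that, for all $N$, every $\theta$-greedy run satisfies
$$
\mathcal J_{u_N}(W_n)\ge(1-n/d-\varepsilon)\,\mathcal D(u_N)\qquad(1\le n\le d-1).
$$

Consequently, with fewer than $d$ features, neither algorithm satisfies a bound
$$
\mathcal J_u(\text{output})\le\Psi(\mathcal J_2^*(u))\quad\text{for all }u\text{ with }\|\nabla u\|\le1,
$$
where $\Psi(r)\to0$ as $r\to0$. This holds even if $\Psi$ depends on $d$, $\ell$, $\mu$ and $R$.

The factor $1-n/d$ is optimal. By (3.1), it is the mean relative loss of $n$ random linear features, and $n$ exact greedy steps always do at least as well.

### 4.2 Prescribing the data along a curve

We now take $t\in\mathbb R$, so that $q_t=g_1+tg_2$. For a small $\tau>0$, let
$$
S=\xi([0,\tau]),\qquad x_0=\xi(-\tau)+\tau\mathbf e_3,
$$
and let $\nu$ be the uniform probability on $[0,\tau]$. Then $S\cup\{x_0\}\subset\mathcal X$ and $\nabla g_1(x_0)\neq0$. Consider nonzero measures
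$$
\mathsf M=\int M(t)\,\delta_{\xi(t)}\,d\nu(t)+v_0v_0^T\delta_{x_0},\qquad v_0\in\mathbb R\,\nabla g_1(x_0),\tag{4.1}
$$
where $M$ is *any* continuous field of positive semidefinite matrices. Two features can imitate all of them.

**Lemma 4.4.** Let $\mathcal N$ be an open neighbourhood of a measure (4.1). There are $c>0$ and a two-feature sequence with $c\,\mathsf M_{u_N}\in\mathcal N$ for all $N$.

*Proof.* By Riemann sums and spectral decomposition, $\mathcal N$ contains a nonzero measure $v_0v_0^T\delta_{x_0}+\sum_{i\ge1}v_iv_i^T\delta_{\xi(t_i)}$ with finitely many distinct $t_i$. For $i\geq1$ put
$$
y_i=\xi(t_i)+\rho H_{t_i}^{-1}v_i,\qquad p_i=q_{t_i}/\rho .
$$
Then $\nabla p_i(y_i)\to v_i$ as $\rho\to0$. Let $y_0=x_0$, and let $p_0$ be the multiple of $g_1$ with gradient $v_0$ at $x_0$. For a small fixed $\rho$,
$$
\sum_i\nabla p_i(y_i)\nabla p_i(y_i)^T\delta_{y_i}\in\mathcal N\setminus\{0\}.\tag{4.2}
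$$
Choose smooth $\psi_i$ with disjoint supports and with $\psi_i^2\mu$ so close to $\delta_{y_i}$ that $\sum_i\psi_i^2\nabla p_i\nabla p_i^T\mu\in\mathcal N\setminus\{0\}$.

Now apply Lemma 2.2. The gradients of the $u_N$ are uniformly bounded. Every $p_i$ lies in $\operatorname{span}\{g_1,g_2\}$, so $\mathcal J_{u_N}(g_1,g_2)=O(N^{-2})$. Discard finitely many terms and multiply the sequence by a constant. ∎

The conclusions of Theorems 4.2 and 4.3 are invariant under scaling of $u$. It therefore suffices to prove each of them for all matrix measures near one measure (4.1), with the mass in place of the energy. We choose that measure so as to lead the algorithm to features of the following kind.

Call $h\in V^{d-1}$ *rigid* if

- (R1) $\omega_h$ vanishes nowhere on $S$;
- (R2) every $k\in V$ with $\nabla k\wedge\omega_h=0$ on $S$ belongs to $\operatorname{span}h$.

**Lemma 4.5.** Rigid tuples form an open set, and there is a rigid tuple $h^*$ with $\nabla h^*(x_0)=0$.

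*Proof.* See Appendix C.1. ∎

Call a subspace of $V$ *nondegenerate* if the wedge of the gradients of a basis is not identically zero on $S$. By analyticity, that wedge is then nonzero at $\xi(t)$ for $\nu$-almost every $t$. If $h$ is rigid, then
$$
U\subset\operatorname{span}h,\quad k\notin U\quad\Longrightarrow\quad U+\mathbb Rk\text{ is nondegenerate}.\tag{4.3}
$$
Indeed, otherwise (R1) places $\nabla k$ in the span of the gradients of $U$ at every point of $S$. Then $k\in\operatorname{span}h$ by (R2), and $k\in U$ by (R1).

### 4.3 Proofs of the lower bounds

*Proof of Theorem 4.3.* Let $W_n^*=\operatorname{span}\{h_1^*,\dots,h_n^*\}$, and let $\Pi_n(t)$ project onto the span of the corresponding gradients at $\xi(t)$. In (4.1), take $v_0=0$ and
$$
M(t)=I+\delta\sum_{n=1}^{d-1}\Pi_n(t),\qquad0<\delta<\varepsilon/d .
$$
The eigenvalues of $M(t)$ are distinct, and $\Pi_n(t)$ projects onto its leading $n$-dimensional eigenspace. So $\Pi_n(t)$ is the unique maximizer of $\operatorname{tr}(\Pi M(t))$ among orthogonal projectors $\Pi$ of rank $n$.

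Hence $W_n^*$ minimizes $\mathcal J_{\mathsf M}$ among nondegenerate spaces of dimension $n$. Any other minimizer among them has the same gradient span almost everywhere on $S$, and so equals $W_n^*$ by (4.3). Also,
$$
\frac{\mathcal J_{\mathsf M}(W_n^*)}{|\mathsf M|}\ge\frac{d-n}{d(1+\delta d)}>1-\frac nd-\varepsilon .\tag{4.4}
$$

Let $\mathsf M_N\to\mathsf M$ and $\theta_N\to0$, and let $(W_n^N)_n$ be any $\theta_N$-greedy run for $\mathsf M_N$. We prove by induction on $n$ that $W_n^N\to W_n^*$.

By Lemma 4.5, there is a closed ball $\mathcal B$ around $W_n^*$ in the Grassmann manifold, each of whose elements is contained in the span of a rigid tuple. Let $\mathcal B^+$ consist of the $n$-dimensional spaces that meet some element of $\mathcal B$ in dimension at least $n-1$. The set $\mathcal B^+$ is compact, and its elements are nondegenerate by (4.3).

Let $\lambda_N$ be the loss of the first space chosen in stage $n$. By the induction hypothesis, the competitor $W_{n-1}^N+\mathbb Rh_n^*$ tends to $W_n^*$. Lemma 2.1(a) then gives $\limsup\lambda_N\le\mathcal J_{\mathsf M}(W_n^*)$. Put
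$$
\mathcal A_N=\{W\in\mathcal B^+:\ \mathcal J_{\mathsf M_N}(W)\le\lambda_N\}.
$$
By Lemma 2.1(a) again, any limit point of a sequence $W^N\in\mathcal A_N$ is a nondegenerate minimizer of $\mathcal J_{\mathsf M}$. The sets $\mathcal A_N$ therefore shrink to $W_n^*$, and they lie in the interior of $\mathcal B$ for large $N$.

For such $N$, stage $n$ stays in $\mathcal A_N$:

- Its first space shares $W_{n-1}^N$ with the competitor, so it belongs to $\mathcal B^+$ and hence to $\mathcal A_N$.
- An exchange from $\mathcal A_N$ lands in $\mathcal B^+$ without increasing the loss.
- A descent from $\mathcal A_N$ cannot reach $\partial\mathcal B$, since a point reached there would belong to $\mathcal A_N$.

Thus $W_n^N\to W_n^*$, and the relative losses converge to the left side of (4.4). The sequences $\mathsf M_N$ and $\theta_N$ were arbitrary. So the required inequality holds for some $\theta>0$ throughout a neighbourhood of $\mathsf M$, and Lemma 4.4 concludes. ∎

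For Theorem 4.2, we put most of the mass at $x_0$, where the gradients of $h^*$ vanish and the surrogate barely penalizes these features. We then use the freedom in $M(t)$ to make a perturbation of $h^*$ the exact output. The proof is in Appendix C.2.

In both theorems the loss of $(g_1,g_2)$ only tends to zero. An exact representation is possible if we use four features and choose the domain.

**Corollary 4.6.** Fix $d\ge5$, $\ell$, $R$ and $\varepsilon>0$. For each of Theorems 4.2 and 4.3, there are a convex polytope and a nonconstant function $u=f(x_1,x_2,g_1,g_2)$, with $f$ smooth, such that the lower bound holds for $u$ when $\mathbf X$ is uniform on the polytope.

*Proof.* See Appendix C.3. ∎

## 5 The case of a single step

We return to (1.1). To force a minor of the Jacobian to vanish to order $\ell m$, we take as previous features
$$
h_i(x)=x_i+x_1^\ell x_{i+1},\qquad1\le i\le m-1.\tag{5.1}
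$$
For $m=1$ this list is empty. The construction is a version, for Jacobian matrices, of the Jordan block example in [8, Section 3].

**Theorem 5.1.** Let $\ell,m\ge1$ and $d=m+1$. Let $\mathbf X$ be uniform on $(0,1)^d$, and let $h$ be given by (5.1). Then $(h,k)$ has full rank for every $k\in\Sigma(h)$. Moreover, there are $c,C>0$ such that, for every small $\sigma>0$, some smooth $u$ with $\|\nabla u\|\le1$ has the following properties.

(a) We have $\inf_{k\in\Sigma(h)}\mathcal J_u(h,k)\le C\sigma^{1+2\ell m}$, while every surrogate step $k^*$ from $h$ satisfies $\mathcal J_u(h,k^*)\ge c\sigma$.

(b) There is $k^\sharp\in\Sigma(h)$ with $\mathcal J_u(h,k^\sharp)\ge c\sigma$ and $\mathcal S(k^\sharp)\le C\sigma^{1+2\ell m}$ for every squared seminorm $\mathcal S$ on $V$ that satisfies $\mathcal S\le\mathcal J_u(h,\cdot)$ on $\Sigma(h)$.

*Proof.* See Appendix D. ∎

By compactness, the first assertion bounds the expected Gram determinant from below on $\Sigma(h)$. So (1.1) applies to this example, and (a) shows that its exponent cannot be increased.

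Part (b) rules out a comparison $\mathcal S\le\mathcal J_u\le C\mathcal S^\beta$ on $\Sigma(h)$ with $\beta>1/(1+2\ell m)$ and $C$ independent of $u$. It covers every positive semidefinite quadratic surrogate, however that surrogate depends on $u$.

## 6 Conclusion and perspectives

The one-step exponent of [8] is optimal. Its restriction to one step is also necessary, and remains so when the surrogate is replaced by the true loss.

These are worst-case statements about $\mathcal J$, and we make no claim about the reconstruction error. The examples have very concentrated gradients, and the limiting energy in Section 4 is not quantified.

Strong cancellation is unavoidable for exact greedy steps to stagnate. Suppose that $u=f(k_1,\dots,k_m)$ with $k_i\in V$, and put $\Lambda=\mathbb E\sum_i(\partial_if)^2\|\nabla k_i\|^2$. Let $J_n$ be the loss after $n$ exact steps. Comparing the next step with each $k_i$ and applying Cauchy–Schwarz gives $J_n^2\le m\Lambda(J_n-J_{n+1})$. As in the classical analysis of greedy approximation [4], this yields $J_n\le m\Lambda/n$.

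A natural next question is which conditioning assumption gives a similar rate for surrogate steps. We also leave open whether Theorems 4.2 and 4.3 hold with $\mathcal J_u(g_1,g_2)$ exactly zero for a prescribed law $\mu$.

## Appendix A. Proof of Lemma 2.3

All implied constants depend only on $K$. Let $\lambda=Q(z,z)/R(z,z)\le K^2$. The functional $k\mapsto Q(z,k)-\lambda R(z,k)$ has norm $O(1)$ and vanishes at $z$. The bilinear form $\int Az\,\langle Bk',Bk\rangle\,d\nu$ is coercive on $z^\perp$, with constant $K^{-3}$. Hence some $k'\perp z$ with $\|k'\|=O(1)$ satisfies
$$
\int Az\,\langle Bk',Bk\rangle\,d\nu=Q(z,k)-\lambda R(z,k)
$$
for all $k\perp z$. Both sides vanish at $k=z$, so the identity holds on $E$.

Take $\zeta=Bk'$. The identity says that $z$ lies in the kernel of the symmetric form associated with $F-\lambda R$. For $k\perp z$, positivity of $Q$ gives
$$
F(k)-\lambda R(k,k)\ge(\alpha K^{-2}-O(1))\|k\|^2 .
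$$
For large $\alpha$, the form $F-\lambda R$ is therefore positive semidefinite with kernel $\mathbb Rz$. ∎

## Appendix B. Proof of Lemma 3.1

Suppose the conclusion fails. By analyticity, $p\circ\xi$ vanishes near $0$ in $\mathbb C^{m-1}$. By the Vandermonde formula, any $m$ of the affine functions $a_i$ are linearly independent, and so are the linear parts of any $m-1$ of them.

In particular, the hyperplanes $\{a_i=0\}$ are distinct. Analytic continuation around the $i$-th one multiplies $\xi_i$ by a primitive $\ell$-th root of unity and fixes the other coordinates. Thus $p(\zeta_1\xi_1,\dots,\zeta_d\xi_d)=0$ for all $\ell$-th roots of unity $\zeta_i$. Write
$$
p(x)=\sum_{r\in\{0,\dots,\ell-1\}^d}x^r\,p_r(x_1^\ell,\dots,x_d^\ell),\qquad\deg p_r\le m-1 .
$$
Averaging against characters gives the rational identity $p_r(1/a_1,\dots,1/a_d)=0$ for every $r$.

Take $r$ with $p_r\ne0$. Let $e$ be its degree and $p_r^{\rm top}$ its homogeneous part of degree $e$. Let $I$ be the set of variables in one monomial of $p_r^{\rm top}$, so $|I|\le m-1$. Choose $y$, with $y_i\neq0$ exactly for $i\in I$, such that $p_r^{\rm top}(y)\ne0$.

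The independence properties give a point $t^0$ at which $a_i$ vanishes exactly for $i\in I$. They also give a direction $t^1$ with $a_i(t^0+st^1)=s/y_i$ for $i\in I$. Along this line,
$$
s^e\,p_r(1/a_1,\dots,1/a_d)\to p_r^{\rm top}(y)\ne0\qquad(s\to0),
$$
a contradiction. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Lemma 4.5

Condition (R1) is open because $S$ is compact. Under (R1), the kernel of $k\mapsto(\nabla k\wedge\omega_h)|_S$ contains the $(d-1)$-dimensional space $\operatorname{span}h$. The dimension of this kernel is upper semicontinuous in $h$, so rigidity is open.

For existence we use a standard dimension count; see [6] for the facts on dimensions and images of varieties. Let $\mathcal C\subset\mathbb C^d$ be the Zariski closure of $S$. It is irreducible because $\xi$ is analytic, and it is a curve because each $\xi_i$ is algebraic over $\mathbb C(t)$. The relation $x_1^{-\ell}-2x_2^{-\ell}+x_3^{-\ell}=0$ holds on $S$ and fails at $x_0$. Clearing denominators shows that $x_0\notin\mathcal C$.

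For the rest of the proof, move the origin to $x_0$. Let $\Gamma$ be the closure of the image of $\mathcal C$ in $\mathbb P^{d-1}(\mathbb C)$. It is a projective variety of dimension at most one.

Consider $(d-1)$-tuples $h$ of complex homogeneous polynomials of degree $\ell+1$. For each $x\ne0$, the linear map $h\mapsto\nabla h(x)$ is onto $\mathbb C^{d\times(d-1)}$. In that space the matrices of rank less than $d-1$ have codimension two. So the tuples whose Jacobian loses rank somewhere on $\Gamma$ lie in a proper algebraic subset. Choose a real tuple $h^*$ outside it. Then (R1) holds, and $\nabla h^*(0)=0$ because $\ell\ge1$.

Suppose that $\nabla k\wedge\omega_{h^*}=0$ on $S$, and hence on $\mathcal C$. By Cramer's rule, $\nabla k=\nabla h^*\,c$ on $\mathcal C$ for a regular map $c:\mathcal C\to\mathbb C^{d-1}$.

By homogeneity and compactness of $\Gamma$, the least singular value of $\nabla h^*(x)$ on $\mathcal C$ is at least a constant times $\|x\|^\ell$. Also, $\|x\|$ is bounded below on $\mathcal C$, and $\nabla k$ has degree at most $\ell$. Therefore $c$ is bounded.

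A nonconstant regular function on an irreducible affine curve omits only finitely many complex values. So $c$ is constant, and evaluation on $S$ shows that it is real. The partial derivatives of $k-\sum_ic_ih_i^*$ have degree at most $\ell<2\ell$ and vanish on $S$. By Lemma 3.1 they are zero, which proves (R2). ∎

### C.2 Proof of Theorem 4.2

**The prescribed output.** Take an orthonormal basis $\mathbf b_1,\dots,\mathbf b_d$ with $\mathbf b_d$ parallel to $\nabla g_1(x_0)$. Let $h^s$ be the Gram–Schmidt orthonormalization, for $R$, of
$$
\big(h_j^*+s\langle\mathbf b_j,\cdot\rangle\big)_{1\le j\le d-1}.
$$
For $s$ in a small interval $[0,s_0]$, this tuple is rigid and depends continuously on $s$. We have $\nabla h^s(x_0)=O(s)$. For $s>0$, the first $j$ columns of $\nabla h^s(x_0)$ have the same span as $\mathbf b_1,\dots,\mathbf b_j$.

Orthonormalize the columns of $\nabla h^s(\xi(t))$ in order, and complete them to a positively oriented frame $\mathbf r_1(t),\dots,\mathbf r_d(t)$. By (R1), this frame is continuous in $(s,t)$. For $s>0$ we construct
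$$
\mathsf M^s=\int M(t)\,\delta_{\xi(t)}\,d\nu(t)+s^{-1}\mathbf b_d\mathbf b_d^T\delta_{x_0}
$$
by specifying the entries of $M$ in this frame.

**Construction of $M$.** Set $M_{dd}=1$ and proceed for $j=d-1,\dots,1$. Suppose that the block $M'=(M_{ii'})_{i,i'>j}$ has been chosen, continuous in $t$, with eigenvalues between two positive constants independent of $s$. Write $\alpha=M_{jj}$ and $\zeta=(M_{ji})_{i>j}$ for the new entries. Put
$$
Ak=\langle\nabla k\circ\xi,\mathbf r_j\rangle,\qquad Bk=\big(\langle\nabla k\circ\xi,\mathbf r_i\rangle\big)_{i>j}.
$$
Expanding the definition shows that $\mathcal L_{\mathsf M^s}(k\,|\,h_1^s,\dots,h_{j-1}^s)$ equals (2.1), with
$$
Q(k,k)=\int\Big[\operatorname{tr}M'\,\big((Ak)^2+\|Bk\|^2\big)-(Bk)^TM'Bk\Big]d\nu
+\frac1s\sum_{i=j}^{d-1}\langle\nabla k(x_0),\mathbf b_i\rangle^2 .
$$
No entry of $M$ with an index below $j$ appears. So later choices do not affect this form.

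Apply Lemma 2.3 with $z=h_j^s$, on the $R$-orthogonal complement of $h_1^s,\dots,h_{j-1}^s$, normed by $R$. Its hypotheses hold with $K$ independent of $s$, for the following reasons.

- The maps $A$ and $B$ are uniformly bounded, and $Bz=0$. By (R1) and compactness, $Az$ is bounded below.
- The form $Q$ is positive semidefinite. The functional $Q(z,\cdot)$ is uniformly bounded, because $M'$ is bounded and $\nabla z(x_0)=O(s)$.
- By (4.3), the kernel of $B$ in $V$ is $\operatorname{span}\{h_1^s,\dots,h_j^s\}$ for every $s\in[0,s_0]$. Compactness gives the uniform lower bound on $\|Bk\|_{L^2(\nu)}$.

We obtain a continuous $\zeta$, bounded uniformly in $s$. Choose a constant $\alpha\ge K'$, independent of $s$, large enough that the enlarged block is uniformly positive definite. This completes the induction.

**Conclusion.** For $\mathsf M^s$, the $j$-th surrogate step is unique up to sign and equals $h_j^s$. Since $\mathbf b_d$ is orthogonal to the columns of $\nabla h^s(x_0)$,
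$$
\mathcal J_{\mathsf M^s}(h^s)\ge1/s,\qquad|\mathsf M^s|=1/s+O(1).
$$
Fix $s>0$ for which the ratio of these two quantities exceeds $1-\varepsilon$.

The field $\omega_{h^s}$ vanishes nowhere on $S\cup\{x_0\}$. Applying Lemma 2.1(b) at each step shows that the outputs converge to $h^s$, up to signs, as the matrix measure tends to $\mathsf M^s$. By Lemma 2.1(a), their losses converge too. So throughout a neighbourhood of $\mathsf M^s$, every output has full rank and relative loss at least $1-\varepsilon$. Lemma 4.4 concludes. ∎

### C.3 Proof of Corollary 4.6

Start with $\mathcal X=(1/2,3/2)^d$. In both proofs, the neighbourhood $\mathcal N$ on which the lower bound holds does not depend on $\mu$.

The plane curve $(\xi_1,\xi_2)$ has nonzero curvature at $t=0$. For small $\tau$, the projection onto the first two coordinates therefore maps $S\cup\{x_0\}$ injectively into a strictly convex arc.

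In the proof of Lemma 4.4, add points of $S$ with $v_i=0$ and $p_i=0$ until the points affinely span $\mathbb R^d$. This is possible by Lemma 3.1. For small $\rho$, the convex hull $\mathcal P$ of the points $y_i$ in (4.2) has nonempty interior. Their projections are distinct vertices of a convex polygon. So each $y_i$ is the unique maximizer on $\mathcal P$ of a linear function $\lambda_i(x_1,x_2)$.

Let $\mu$ be uniform on $\mathcal P$. Taking $\psi_i$ to be a smooth function of $\lambda_i$ concentrated near its maximum makes $\psi_i^2\mu$ as close to $\delta_{y_i}$ as desired, with disjoint supports in $\mathcal P$. The functions $u_N$ of Lemma 2.2 are then smooth functions of $(x_1,x_2,g_1,g_2)$, and $\mathsf M_{u_N}\in\mathcal N\setminus\{0\}$ for large $N$. ∎

## Appendix D. Proof of Theorem 5.1

Constants may depend on $\ell$, $m$ and $R$, but not on $\sigma$. Let $U=\operatorname{span}h$.

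**The normal field.** Let $\mathbf n\in\mathbb R^m\times\{0\}$ be the generalized cross product of $\nabla h_1,\dots,\nabla h_{m-1}$, with $\mathbf n=\mathbf e_1$ if $m=1$. It has degree at most $\ell(m-1)$. Its first coordinate is a triangular determinant, and we choose the sign so that $n_1=x_1^{\ell(m-1)}$.

For $m\ge2$ and $x_1=0$, we have $|n_m|=1$ if $\ell\ge2$, and $|n_m|=1+x_2$ if $\ell=1$. So $\mathbf n$ vanishes nowhere on $[0,1]^d$, and $P_h$ projects onto $\operatorname{span}\{\mathbf n,\mathbf e_d\}$. Write $Dk=\langle\mathbf n,\nabla k\rangle$. For $v=a\,\mathbf n/\|\mathbf n\|+b\,\|\mathbf n\|\,\mathbf e_d$,
$$
\|v\|^2\|P_h\nabla k\|^2-\langle v,P_h\nabla k\rangle^2=(a\,\partial_dk-b\,Dk)^2 .\tag{D.1}
$$

We claim that, for $k\in V$,
$$
\partial_dk=0\ \text{ and }\ Dk=0\quad\Longrightarrow\quad k\in U.\tag{D.2}
$$
On $\{x_1\ne0\}\subset\mathbb R^m$, use $(x_1,h_1,\dots,h_{m-1})$ as coordinates. By (5.1), $k$ is a polynomial in $h$ and $x_1^{\pm1}$. In these coordinates $D=n_1\,\partial/\partial x_1$, so $k=\Phi(h)$ for a polynomial $\Phi$. The leading forms $x_1^\ell x_{i+1}$ are algebraically independent. Hence $\deg k=(\ell+1)\deg\Phi$, and $\Phi$ is affine. This proves (D.2), and with it the assertion on full rank.

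**The prescribed minimizer.** Put
$$
\eta=\sigma^{\ell m},\qquad k_0=\frac{x_1^{\ell+1}}{\ell+1},\qquad z=k_0+\eta x_d ,
$$
so that $Dk_0=x_1^{\ell m}$. Let $E=V/U$. We equip it with the form $R$ by identifying it with the $R$-orthogonal complement of $U$.

Write each $k\in E$ as $k'+\eta k''$, where $k'$ is independent of $x_d$ and taken modulo $U$, and $k''$ is divisible by $x_d$. Give $E$ a fixed Euclidean norm in the coordinates $(k',k'')$, scaled so that $z=(k_0,x_d)$ is a unit vector. Define
$$
Ak=\eta^{-1}\partial_dk=\partial_dk'',\qquad
Bk=Dk-x_1^{\ell m}Ak=Dk'+\eta Dk''-x_1^{\ell m}\partial_dk'',
$$
$$
Q(k,k)=\int\big(1+\sigma^{-1}\mathbb 1_{\{x_1<\sigma\}}\big)(Ak)^2\,d\mu .
$$

We check the hypotheses of Lemma 2.3 on $\Omega=[0,1]^d$ with $\nu=\mu$, uniformly for small $\sigma$. We have $Az=1$ and $Bz=0$. The upper bounds are immediate in the coordinates $(k',k'')$. Also $R(z,z)\to R(k_0,k_0)>0$, since $k_0\notin U$.

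For the lower bound on $B$, it suffices by continuity to show that its kernel at $\eta=0$, in these coordinates, is $\mathbb Rz$. Suppose that $Dk'=x_1^{\ell m}\partial_dk''$. Since $\deg Dk'\le\ell m$, the function $\partial_dk''$ is a constant $\gamma$. Thus $k''=\gamma x_d$, and (D.2) gives $k'=\gamma k_0$ modulo $U$, as required.

Lemma 2.3 now gives a uniformly bounded $\zeta$. Fix $\alpha\ge\max(K',K'^2)$. Then $F/R$ is minimal exactly at the nonzero multiples of $z$.

**The matrix measure.** Completing the square gives
$$
\sigma\eta^2F(k)=\int\sum_{i=1}^3(a_i\partial_dk-b_iDk)^2\,d\mu,
$$
where
$$
(a_1,b_1)=(\mathbb 1_{\{x_1<\sigma\}},\,0),\qquad
(a_2,b_2)=\sqrt\sigma\,(1+\zeta x_1^{\ell m},\ \eta\zeta),\qquad
(a_3,b_3)=\sqrt{\sigma(\alpha-\zeta^2)}\,(x_1^{\ell m},\ \eta).
$$
Let $v_i$ be the field associated with $(a_i,b_i)$ in (D.1). Set $M=c_0\sum_iv_iv_i^T$, with $c_0>0$ independent of $\sigma$ and so small that $\operatorname{tr}M\le1/4$.

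For $\mathsf M=M\mu$, we have $\mathcal L_{\mathsf M}(\cdot\,|\,h)=c_0\sigma\eta^2F$. So the surrogate step is unique up to sign, and it equals the normalized representative $k^\sharp$ of $z$ in $\Sigma(h)$.

The gradients of $(h,k_0)$ span $\mathbb R^m\times\{0\}$ almost everywhere. Therefore
$$
|\mathsf M|\le C\sigma,\qquad
\mathcal J_{\mathsf M}(h,k_0)=c_0\int\sum_ib_i^2\|\mathbf n\|^2d\mu\le C\sigma\eta^2=C\sigma^{1+2\ell m}.\tag{D.3}
$$
For $(h,z)$, keep only $v_1$ and use $x_1^{\ell m}\le\eta$ on $\{x_1<\sigma\}$. This gives
$$
\mathcal J_{\mathsf M}(h,z)\ge c_0\int_{\{x_1<\sigma\}}\frac{\eta^2}{x_1^{2\ell m}\|\mathbf n\|^{-2}+\eta^2}\,d\mu\ge c\sigma .\tag{D.4}
$$

**From the measure to a function.** Partition the cube into small cubes. On each of them, write the average of $M$ as $\bar M=\sum_i\lambda_iw_iw_i^T$ with orthonormal $w_i$. If $\bar M\ne0$, cut that cube into slices of relative volumes $\lambda_i/\operatorname{tr}\bar M$. On the $i$-th slice, use the linear function $\sqrt{\operatorname{tr}\bar M}\,\langle w_i,\cdot\rangle$ and a smooth cutoff that is supported in the slice, has values in $[0,1]$, and approximates its indicator in $L^2$.

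Lemma 2.2 gives functions whose gradients are bounded by $1/\sqrt2+O(1/N)$. By a diagonal argument, there are smooth $u_N$ with $\|\nabla u_N\|\le1$ and $\mathsf M_{u_N}\to\mathsf M$.

By Lemma 2.1, the surrogate steps for $u_N$ converge to $k^\sharp$ up to sign, and their losses converge to $\mathcal J_{\mathsf M}(h,z)$. The bounds (D.3) and (D.4) hold for $u=u_N$ with $N$ large, after changing the constants by a factor of two. This proves (a).

For (b), homogeneity gives $\mathcal S(k)\le R(k,k)\,\mathcal J_u(h,k)$ for $k\in E$. Since $\sqrt{\mathcal S}$ is a seminorm and $\mathcal J_u(h,x_d)\le\mathcal D(u)\le C\sigma$,
$$
\sqrt{\mathcal S(z)}\le\sqrt{\mathcal S(k_0)}+\eta\sqrt{\mathcal S(x_d)}\le C\eta\sqrt\sigma .
$$
As $R(z,z)$ is bounded below, $\mathcal S(k^\sharp)\le C\sigma^{1+2\ell m}$. ∎
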